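# A Simpler Proof of the Limit Theorem for the Transformation Model with Length-Biased Data and Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival data from a prevalent cohort are length-biased, and their covariates are often measured with error. For the transformation model, Chen (2018) proposed simulation-extrapolation estimators of the regression parameter and of the transformation, and stated that both are consistent and asymptotically Gaussian. We give a simpler, self-contained proof of all four assertions. When the baseline cumulative hazard is taken as the independent variable, the estimating equation becomes a scalar differential equation. One variation-of-constants formula then gives the estimation error exactly, and the theorem follows by dominated convergence. The tail of the data is not truncated, and the censoring distribution is arbitrary. The printed statement needs corrections to its at-risk indicator and covariance formulas, as well as some conditions that it omits. We identify each of these.

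**Keywords:** Length-biased sampling; measurement error; SIMEX; transformation model; variation of constants.

## 1. Introduction

A prevalent cohort study enrols people who already have a disease and follows them until failure. Long durations are more likely to cover the date of enrolment, so the sample is biased. Let $T^*$ be the time from onset to failure in the target population, let $\mu=E(T^*)$, and let $X^*$ be a $p$-vector of covariates. For an enrolled subject, write $T$ and $X$ for these variables and $A$ for the time from onset to enrolment. When onsets occur at a constant rate,

$$P(A\in da,\,T\in dt,\,X\in dx)=\mu^{-1}I(0<a<t)\,da\;P(T^*\in dt,\,X^*\in dx).\tag{1}$$

Follow-up ends at time $C$ after enrolment, so one records $Y=\min(T,A+C)$ and $\delta=I(T\le A+C)$.

The transformation model specifies

$$H_0(T^*)=-X^{*\top}\beta_0+\epsilon,\tag{2}$$

where $H_0$ is unknown and increasing. The error $\epsilon$ is independent of $X^*$ and has known hazard $\lambda$ and cumulative hazard $\Lambda$. Extreme value and logistic errors give the proportional hazards (PH) and proportional odds (PO) models. Chen, Jin and Ying (2002) introduced counting-process estimating equations for (2). Biased samples were treated by Shen et al. (2009), Kim et al. (2013), and Wang and Wang (2015).

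A second complication is that $X$ may be observed only through

$$W=X+\eta,\qquad \eta\sim N(0,\Sigma_\eta),\tag{3}$$

with $\Sigma_\eta$ known. Chen (2018) combined the equations of Wang and Wang (2015) with the simulation-extrapolation (SIMEX) method of Cook and Stefanski (1994), and stated a limit theorem for the resulting estimators.

That proof takes four ingredients from Wang and Wang (2015) by analogy: consistency of the estimated transformation, the limit of its derivative in $\beta$, its i.i.d. representation, and the i.i.d. representation of the estimating function. Those results concern the true covariate, whereas SIMEX fits a misspecified model. The closest theory we know that allows misspecification is that of Dabrowska (2006), who analyses a related estimator through a nonlinear Volterra equation. Her limit theorem for the transformation assumes bounded covariates and an interval on which the probability of being at risk stays positive. Here the covariates are unbounded and the estimating function runs to the end of the support.

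Our purpose is to obtain all four ingredients from one identity. The usual linearization fixes the time and perturbs the transformation. We fix the value of the transformation and perturb the time. The unknown then enters only through the risk set, which shrinks as time increases. As a result, the estimation error solves a linear equation $D'=-aD-(\text{sampling error})$ with $a$ bounded away from zero, and this equation can be solved exactly.

Passing to an inverse time scale to obtain an initial value problem is an idea from censored quantile regression (Peng and Huang 2008; Huang 2010). Our use of an exact difference formula parallels the Duhamel equation of Gill and Johansen (1990). The bound for the Kaplan–Meier estimator follows Gill (1983), and the extrapolation step follows Carroll et al. (1996).

Section 2 defines the estimators and states the results, and Section 3 discusses them. The conditions are in Appendix A and the proofs are in Appendix B.

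## 2. Main Results

We first study the estimating function at one level of added noise, and then extrapolate.

### 2.1. Construction of the Estimating Function

For subjects $i=1,\dots,n$, let $N_i(t)=I(Y_i\le t,\delta_i=1)$, and let $\tau$ be the upper end of the support of $T^*$. Let $S_C(t)=P(C>t)$. Its Kaplan–Meier estimator $\widehat S_C$ is computed from the pairs $(Y_i-A_i,1-\delta_i)$ and held constant after the largest of these times. Put $w(t)=\int_0^tS_C$ and $\widehat w(t)=\int_0^t\widehat S_C$. For covariate vectors $Z_i$, define

$$dM_i(t;\beta,H)=dN_i(t)-I(Y_i\ge t)\,\frac{\delta_i\widehat w(t)}{\widehat w(Y_i)}\,d\Lambda\{Z_i^\top\beta+H(t)\},\tag{4}$$

where $d\Lambda\{\cdot\}$ is the increment of the composite function. Let $\widehat H(\cdot;\beta)$ be the right-continuous step function that starts at $-\infty$ and solves $\sum_i dM_i(t;\beta,H)=0$. The estimating function for $\beta$ is

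$$U_n(\beta)=\frac1n\sum_{i=1}^n\int_0^\tau Z_i\,dM_i\{t;\beta,\widehat H(\cdot;\beta)\}.\tag{5}$$

Throughout, $\mathcal I$ is any compact subinterval of $(0,\tau)$.

**Proposition 2.1.** *Fix $\zeta\ge-1$, and let $Z_i$ be $X_i$ plus an independent $N(0,(1+\zeta)\Sigma_\eta)$ vector. Assume (C2)–(C6), (C8) and (C9) of Appendix A. There are deterministic functions $U(\beta;\zeta)$ and $H(t;\zeta,\beta)$, differentiable in $\beta$ and continuous in $t$, with the following properties.*

*(a) The differences $U_n(\beta)-U(\beta;\zeta)$ and $\widehat H(t;\beta)-H(t;\zeta,\beta)$ are $O_p(n^{-1/2})$, uniformly for $t\in\mathcal I$ and $\beta$ in compact sets.*

*(b) Let $\beta_n\to_p\beta$ and $\rho_n=n^{-1/2}+|\beta_n-\beta|$. For $0<t<\tau$,*

$$U_n(\beta_n)-U(\beta;\zeta)=\frac1n\sum_i\Psi_i+\partial_\beta U(\beta;\zeta)(\beta_n-\beta)+o_p(\rho_n),\tag{6}$$

$$\widehat H(t;\beta_n)-H(t;\zeta,\beta)=\frac1n\sum_i\dot H_i(t)+\partial_\beta H(t;\zeta,\beta)(\beta_n-\beta)+o_p(\rho_n).\tag{7}$$

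*The summands, given in (B.14), are i.i.d., centred and square integrable.*

*(c) The left side of (7) is $O_p(\rho_n)$ uniformly on $\mathcal I$. If $\rho_n=O_p(n^{-1/2})$, then $\sqrt n$ times it is asymptotically equicontinuous on $\mathcal I$.*

*(d) $U(\beta_0;-1)=0$ and $H(\cdot\,;-1,\beta_0)=H_0$.*

### 2.2. Corrected Estimating Function

Fix an integer $B\ge1$ and a grid $\mathcal Z=\{0=\zeta_0<\dots<\zeta_M\}$. An argument $\mathcal Z$ means that the values over the grid are stacked in one vector. The estimators of Chen (2018) are computed as follows.

**Stage 1: Simulation.** Draw independent $\eta_{b,i}\sim N(0,\Sigma_\eta)$ for $b=1,\dots,B$, and put $W_i(b,\zeta)=W_i+\sqrt\zeta\,\eta_{b,i}$.

**Stage 2: Estimation.** Take $Z_i=W_i(b,\zeta)$ in (4) and (5). Write $\widehat H(t;b,\zeta,\beta)$ for $\widehat H(t;\beta)$, and let $\widehat\beta(b,\zeta)$ be any zero of $U_n$ in the parameter set $\Theta$. Their averages over $b$ are $\widehat H(t;\zeta,\beta)$ and $\widehat\beta(\zeta)$.

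**Stage 3: Extrapolation.** Fit a curve $\varphi(\zeta,\Gamma)$ to $\widehat\beta(\mathcal Z)$ by least squares, and put $\widehat\beta_{SIMEX}=\varphi(-1,\widehat\Gamma)$.

**Stage 4: Estimation of $H_0$.** For each $t$, fit a curve $\varphi_H(\zeta,\Gamma_H)$ to $\widehat H(t;\mathcal Z,\widehat\beta_{SIMEX})$ in the same way. Its value at $\zeta=-1$ is $\widehat H_{SIMEX}(t)$.

### 2.3. Theoretical Results

**Theorem 2.2.** *Under the conditions in Appendix A, the zeros in Stage 2 exist with probability tending to one. As $n\to\infty$:*

1. *$\widehat\beta_{SIMEX}\to_p\beta_0$;*
2. *$\sup_{t\in\mathcal I}|\widehat H_{SIMEX}(t)-H_0(t)|\to_p0$;*
3. *$\sqrt n(\widehat\beta_{SIMEX}-\beta_0)\to_d N\big(0,\{\partial_\Gamma\varphi(-1,\Gamma_0)\}\,\mathcal Q\,\{\partial_\Gamma\varphi(-1,\Gamma_0)\}^\top\big)$;*
4. *$\sqrt n(\widehat H_{SIMEX}-H_0)$ converges weakly in $\ell^\infty(\mathcal I)$ to a centred Gaussian process with covariance $E\{\mathcal H_i(t)\mathcal H_i(s)\}$.*

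*The quantities $\mathcal Q$ and $\mathcal H_i$ are given in (B.17) and (B.18).*

One cannot replace $\mathcal I$ by $(0,\tau)$, because $\widehat H=-\infty$ before the first failure. Two corrections have been made to the printed version.

**Remark 1 (the at-risk indicator).** Chen (2018) prints $I(A_i\le t\le Y_i)$ where (4) has $I(Y_i\ge t)$. The printed indicator and the weight each remove the length bias, so together they remove it twice, and the theorem fails.

For example, take the PH model with $\beta_0=0$, no censoring, and density $2t$ on $(0,1)$ for $T^*$. Then $e^{H_0(t)}=-\log(1-t^2)$, whereas

$$E\,dN_i(t)=3t^2\,dt,\qquad E\{I(A\le t\le Y)\,t/Y\}=3t^2(1-t).$$

The covariates are independent of $(A,Y)$, so the population solutions do not depend on $\zeta$ and constant extrapolants are exact. Suppose $\widehat\beta_{SIMEX}\to_p0$. The uniform law of large numbers on $[\varepsilon,t]$, with $\varepsilon\downarrow0$, gives $\exp\widehat H_{SIMEX}(t)\ge-\log(1-t)+o_p(1)$. Thus parts 1 and 2 cannot both hold with the printed indicator.

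**Remark 2 (the covariance formulas).** Chen (2018) centres $\widehat H(t;b,\zeta,\beta_0)$ at $H_0(t)$. Its limit is $H(t;\zeta,\beta_0)$, which in the PH model equals $H_0(t)-(1+\zeta)\beta_0^\top\Sigma_\eta\beta_0/2$. Our $\mathcal Q$ and $\mathcal H_i$ have the same form as Chen's, but their influence functions are computed at the correct limits.

## 3. Discussion

The proof rests on identity (B.9). Bounding its right side gives consistency and the rate. Passing to the limit under its integral sign gives the i.i.d. representations and the derivatives in $\beta$ together. We never differentiate a sample quantity in $\beta$, and we need neither $\lambda''$ nor a martingale for the failure process. The left endpoint, where $H_0=-\infty$, becomes an ordinary initial point, and the damping in (B.9) controls the right endpoint.

As in Chen (2018), the extrapolants are assumed exact. We also need a condition on the error law, for which that paper states none. Our condition (C8) covers the PH and PO models considered there, but it does not cover normal errors.

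## Appendix A. Regularity Conditions

- **(C1)** $\Theta$ is compact and has $\beta_0$ in its interior.
- **(C2)** $\tau<\infty$, and $H_0$ is an increasing bijection from $(0,\tau)$ onto $\mathbb R$.
- **(C3)** The subjects are independent and identically distributed.
- **(C4)** $X^*$ is bounded.
- **(C5)** Subjects are sampled according to (1).
- **(C6)** $C>0$, and $(A,T,X)$, $C$ and $\eta$ are mutually independent.
- **(C7)** The extrapolants are true. That is, with $\beta(\zeta)$ as in (C10) and $\beta(-1)=\beta_0$, there are $\Gamma_0$ and $\Gamma_H(t)$ such that
$$\beta(\zeta)=\varphi(\zeta,\Gamma_0),\qquad H(t;\zeta,\beta_0)=\varphi_H\{\zeta,\Gamma_H(t)\},\qquad\zeta\in\mathcal Z\cup\{-1\}.$$
Each extrapolant is continuously differentiable in a parameter that ranges over an open set. The maps $\varphi(\mathcal Z,\cdot)$ and $\varphi_H(\mathcal Z,\cdot)$ are one-to-one, with continuous inverses and Jacobians of full column rank.
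- **(C8)** $\lambda$ is positive and continuously differentiable on $\mathbb R$, and $|\lambda'|\le\kappa\lambda$ for a constant $\kappa$.
- **(C9)** $E(1/T^*)<\infty$.
- **(C10)** For $\zeta\in\mathcal Z$, the function $U(\cdot;\zeta)$ has exactly one zero $\beta(\zeta)$ in $\Theta$. This zero is interior, and $\mathcal A(\zeta)=-\partial_\beta U\{\beta(\zeta);\zeta\}$ is nonsingular.

Conditions (C1)–(C7) are those of Chen (2018), in the form in which they are used. That paper states independence of censoring conditionally on $X$, but its single Kaplan–Meier curve presupposes the unconditional form in (C6). The smoothness and identifiability requirements in (C7) hold for polynomials of degree at most $M$.

The last three conditions are not listed there. A growth condition such as (C8) is needed because $\lambda$ is integrated against Gaussian noise. Condition (C9) says exactly that the weight $\delta/w(Y)$, which enters $\mathcal H_i$, has finite variance. Chen's proof uses (C10) when it identifies the limit of $\widehat\beta(b,\zeta)$ and inverts the Jacobian.

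## Appendix B. Proofs

We begin with notation. Fix $\zeta$, and let $\beta$ range over an arbitrarily large closed ball. The symbols $K$ and $c$ denote positive constants, and $K_n$ denotes an $O_p(1)$ variable. They may change from line to line, but they never depend on $x$, $t$ or $\beta$.

Let $Z^*$ be $X^*$ plus independent $N(0,(1+\zeta)\Sigma_\eta)$ noise. With $P_n$ the empirical measure, define

$$Q_nf=P_n\frac{\delta f(Y,Z)}{\widehat w(Y)},\qquad Qf=E\frac{\delta f(Y,Z)}{w(Y)}=\frac1\mu Ef(T^*,Z^*).$$

The last equality follows from (1), because $\int_0^tP(C\ge t-a)\,da=w(t)$. Put $G_n(t)=Q_n(Y>t)$ and $G(t)=Q(Y>t)$. The function $G$ is continuous and strictly decreasing on $[0,\tau]$. By (1), $T-A$ has density $G$, so its survivor function is $S_V(s)=\int_s^\tau G\le\tau G(s)$. For $r>0$ and $\alpha<1$,

$$Q\,\frac{e^{r|Z|}G(Y)^{-\alpha}}{w(Y)}<\infty,\qquad\int_0^\tau G^{2/3}S_V^{-1/2}\le\tau^{1/3}\int_0^\tau G\,S_V^{-5/6}<\infty.\tag{B.1}$$

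For the first bound, note that $E(e^{r|Z^*|}\mid T^*)$ is bounded and $G(T^*)$ is uniformly distributed. Also $w(t)\ge t\,w(\tau)/\tau$ by concavity, so (C9) controls the origin.

For $x=\Lambda(y)>0$, put $k_x(r)=\lambda(y+r)/\lambda(y)$, and put $k_0\equiv1$. By (C8), $\log k_x$ is $\kappa$-Lipschitz and vanishes at $0$. Moreover,

$$\Lambda(y+r)=\int_0^{\Lambda(y)}k_x(r)\,dx.\tag{B.2}$$

We shall apply $Q_n$ to the functions

$$f_{x,\beta,t}=(1,Z^\top)^\top k_x(Z^\top\beta)\,I(Y\ge t).$$

A $(1+p)$-vector of this kind is split as $\mathbf g=(g,g^Z)$, with $g$ scalar.

Fix an interior point $\beta$. Call a statistic $d_n$, which may depend on $\beta_n$, *linear* if for every sequence $\beta_n\to_p\beta$,

$$d_n=\frac1n\sum_i\dot d_i+J(\beta_n-\beta)+o_p(\rho_n).$$

Here $\dot d_i$ is a centred, square-integrable function of subject $i$, and neither it nor $J$ depends on the sequence. Linearity is preserved by sums, and by multiplication by a factor that converges in probability to a constant. The first lemma shows that it is also preserved by integration.

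**Lemma B.1.** *Suppose $d_n(x)$ is linear for almost every $x$, and $|d_n(x)|\le K_n\rho_n\omega(x)$ with $\omega$ integrable. Then $\int d_n$ is linear, with coefficients $\int\dot d_i$ and $\int J$.*

*Proof.* We may take $d_n$ scalar. Choose $K$ with $P(K_n\le K)\ge1/2$ for large $n$. Taking $\beta_n=\beta$, the central limit theorem shows that a centred normal variable with standard deviation $\|\dot d_i(x)\|_2$ lies in $[-K\omega(x),K\omega(x)]$ with probability at least $1/2$. Hence $\|\dot d_i(x)\|_2\le2K\omega(x)$. Taking $\beta_n=\beta+n^{-1/4}e$ for unit vectors $e$ gives $|J(x)|\le K\omega(x)$.

Now take any sequence $\beta_n$ and any constant $K'$. On the event $\{K_n\le K'\}$, the remainder at $x$ divided by $\rho_n$ has $L_2$ norm at most $(K'+3K)\omega(x)$. It tends to zero in probability, and hence in $L_1$. By dominated convergence, so does its integral over $x$. Finally, let $K'\to\infty$. ∎

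The other two lemmas concern only the sampling weights.

**Lemma B.2.** *For all $s<\tau$, $|\widehat S_C(s)-S_C(s)|\le K_n\{nS_V(s)\}^{-1/2}$. For each such $s$, the difference is linear, with summands*

$$\sigma_i(s)=-S_C(s)\int_0^s\frac{dM_{Ci}}{S_CS_V},$$

*taken to be $0$ when $S_C(s)=0$. Here $M_{Ci}(s)=I(Y_i-A_i\le s,\delta_i=0)-\int_0^sI(Y_i-A_i\ge r)\,d\Lambda_C(r)$, and $\Lambda_C$ is the cumulative hazard of $C$.*

*Proof.* Let $\nu(s)=\#\{i:Y_i-A_i\ge s\}$ and $s^*=\max_i(Y_i-A_i)$. We use two standard facts, valid where $S_CS_V>0$ (Gill 1980; Andersen et al. 1993, Section IV.3). The first is the stated linear representation at a fixed $s$. The second is that $L(s)=(\widehat S_C/S_C)(s\wedge s^*)$ is a nonnegative martingale with $L(0)=1$ and

$$d\langle L\rangle(s)=L(s-)^2\,\frac{I\{\nu(s)>0\}}{\nu(s)}\,\frac{-dS_C(s)}{S_C(s)}.$$

By Doob's inequality, $P(\sup L>K)\le1/K$. Stop $L$ when it first exceeds $K$, and put $\chi=S_CS_V^{1/2}$. Since $\nu(s)$ is binomial, $E[I\{\nu(s)>0\}/\nu(s)]\le2/\{nS_C(s-)S_V(s)\}$. The stopped martingale $\int\chi\,dL$ therefore has variance at most $2K^2/n$. As $\chi$ is nonincreasing, integration by parts and Doob's inequality give

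$$\sup\chi|L-1|\le2\sup\Big|\int\chi\,dL\Big|=O_p(n^{-1/2}).$$

This is the bound for $s<s^*$.

For $s\ge s^*$, both $\widehat S_C(s)$ and $S_C(s)$ are at most $K_nS_C(s^*)$. This includes the case $S_C(s^*)=0$, where almost surely everyone at risk at $s^*$ is censored there. Since $P\{(S_CS_V)(s^*)>\varepsilon\}\le(1-\varepsilon)^n$, we obtain

$$|\widehat S_C(s)-S_C(s)|\le\min[1,K_n/\{nS_V(s)\}].$$

This gives the bound for $s\ge s^*$. It also gives linearity when $S_C(s)=0$, because then $s\ge s^*$ almost surely. ∎

**Lemma B.3.** *We have $|(Q_n-Q)f_{x,\beta,t}|\le K_nn^{-1/2}G(t)^{1/4}$. For fixed $x$, the process $\sqrt n(Q_n-Q)f_{x,\beta,t}$ is asymptotically equicontinuous in $(\beta,t)$. For fixed $f=f_{x,\beta,t}$, the statistic $(Q_n-Q)f$ is linear, with summands*

$$\xi_i(f)=\frac{\delta_if(Y_i,Z_i)}{w(Y_i)}-Qf-\int_0^\tau\sigma_i(s)\,Q\frac{f\,I(Y>s)}{w(Y)}\,ds.$$

*The same statements hold with $I(Y>t)$ in place of $I(Y\ge t)$.*

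*Proof.* The definitions give

$$(Q_n-Q)f=(P_n-E)\frac{\delta f}{w(Y)}-\int_0^\tau(\widehat S_C-S_C)(s)\,c_n(s,f)\,ds,\qquad c_n(s,f)=P_n\frac{\delta f\,I(Y>s)}{w(Y)\widehat w(Y)}.\tag{B.3}$$

We use three facts from van der Vaart (1998, Theorems 19.4 and 19.5, Examples 19.9 and 19.11).

- A class with $L_2$ bracketing entropy $O(\varepsilon^{-\alpha})$, $\alpha<2$, is Glivenko–Cantelli and Donsker.
- Functions on the line with uniformly bounded values and variation have $L_2$ bracketing entropy $O(1/\varepsilon)$ under any finite measure.
- The $\kappa$-Lipschitz functions on $[-l,l]$ that vanish at $0$ have sup-norm entropy $O(l/\varepsilon)$.

For the first term of (B.3), write

$$\frac{\delta f_{x,\beta,t}}{w(Y)G(t)^{1/4}}=\frac{\delta e^{K|Z|}}{w(Y)G(Y)^{1/4}}\cdot\Big[(1,Z^\top)^\top k_x(Z^\top\beta)e^{-K|Z|}\Big]\cdot\Big[I(Y\ge t)\frac{G(Y)^{1/4}}{G(t)^{1/4}}\Big].$$

The first factor, call it $F$, is square integrable by (B.1). For large $K$ the second is bounded by $e^{-|Z|}$, so it needs approximating only on $|Z|\le\log(1/\varepsilon)$. Approximating $\log k_x$ and $\beta$ there gives sup-norm entropy $O\{\varepsilon^{-1}\log(1/\varepsilon)\}$. The third factor lies in $[0,1]$ and has variation at most $2$, and we bracket it under $F^2\,dP$.

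Thus the class is Donsker, with or without the divisor $G(t)^{1/4}$. This gives the required bound for the first term of (B.3). It also gives equicontinuity, because $(\beta,t)\mapsto\delta f_{x,\beta,t}/w(Y)$ is continuous in $L_2$.

For the second term, Lemma B.2 and $w(t)\ge ct$ give $\sup|\widehat w/w-1|\to_p0$. Since

$$I(Y\ge t,\,Y>s)\le G(t)^{1/4}G(s)^{2/3}G(Y)^{-11/12},$$

(B.1) yields $|c_n(s,f)|\le K_nG(t)^{1/4}G(s)^{2/3}$. The integrand in (B.3) is therefore at most $K_nn^{-1/2}G(t)^{1/4}$ times the integrable function $G^{2/3}S_V^{-1/2}$. This proves the bound.

For fixed $s>0$, the same brackets show that $c_n(s,f)\to_p c(s,f)=Q\{fI(Y>s)/w(Y)\}$ uniformly in $f$. Lemma B.1 now gives linearity. Applied with zero coefficients to $|\widehat S_C-S_C|\sup_f|c_n-c|$, it also lets us replace $c_n$ by $c$, with an error that is uniformly $o_p(n^{-1/2})$. Equicontinuity follows because, by dominated convergence, $(\beta,t)\mapsto c(\cdot,f_{x,\beta,t})$ is continuous in $L_1(S_V^{-1/2}ds)$.

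The last assertion follows by taking limits from the right in $t$. ∎

### Proof of Proposition 2.1

**Step 1: The differential equation.** Put $h_n=\Lambda\circ\widehat H$ and $\mathbf g_n(x,t)=Q_nf_{x,\beta,t}$. By (B.2), at an observed failure time $t$,

$$\frac1n\sum_i(1,Z_i^\top)^\top dM_i(t)=\widehat w(t)\Big[Q_n\{(1,Z^\top)^\top I(Y=t)\}-\int_{h_n(t-)}^{h_n(t)}\mathbf g_n(x,t)\,dx\Big].\tag{B.4}$$

The first coordinate must vanish. Since $g_n(\cdot,t)$ is bounded away from zero, this determines $h_n$ recursively, as a continuous function of $\beta$. In particular, $U_n$ is continuous.

Define the inverse of $h_n$ by $q_n(x)=t$ for $h_n(t-)<x\le h_n(t)$, and $q_n(x)=\tau$ for $x>h_n(\tau)$. Let

$$(u_n,v_n)(x)=\int_x^\infty\mathbf g_n\{y,q_n(y)\}\,dy,\qquad R_n(t)=Q_n\{ZI(Y>t)\}-v_n\{h_n(t)\}.\tag{B.5}$$

Sum the bracket in (B.4) over the failure times after $t$, and use $\widehat w=\int\widehat S_C$. This gives

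$$u_n'(x)=-g_n\{x,q_n(x)\}\ \text{ a.e.},\qquad u_n\{h_n(t)\}=G_n(t),\qquad U_n=\int_0^\tau\widehat S_C\,R_n.\tag{B.6}$$

In particular, $u_n(x)$ lies between $G_n\{q_n(x)\}$ and $G_n\{q_n(x)-\}$.

We define the limits by the same equations. Write

$$\mathbf g(x,t)=Qf_{x,\beta,t}=-\int_t^\tau\mathbf m(x,s)\,dG(s),\qquad\mathbf m(x,s)=E\{(1,Z^{*\top})^\top k_x(Z^{*\top}\beta)\mid T^*=s\}.$$

By (C4) and (C8), $|\mathbf m|\le K$ and $m\ge c$. The law of $X^*$ given $T^*=s$ is its marginal law reweighted by the density of $\epsilon$ at $H_0(s)+X^{*\top}\beta_0$. Hence $\mathbf m$ is continuous on $(0,\infty)\times(0,\tau)$.

It follows that $g\{x,G^{-1}(u)\}$ is Lipschitz in $u$ and lies between $cu$ and $Ku$. By Picard's theorem,

$$u'(x)=-g\{x,q(x)\},\qquad q=G^{-1}\circ u,\qquad u(0)=G(0)\tag{B.7}$$

has a unique solution, and $c\le-u'/u\le K$. So $q$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,\tau)$. Put $h=q^{-1}$ and $H=\Lambda^{-1}\circ h$. Define $v$, $R$ and $U$ by (B.5) and (B.6), with population quantities throughout. Since $|g^Z|\le Kg$, we have $|R|\le KG$.

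To prove (d), take $\zeta=-1$, $\beta=\beta_0$ and $q=(\Lambda\circ H_0)^{-1}$. By (2) and (B.2),

$$P\{T^*\ge q(x)\mid X^*\}=\exp\Big\{-\int_0^xk_y(X^{*\top}\beta_0)\,dy\Big\}.$$

Differentiating in $x$ and taking expectations gives $Q[(1,Z^\top)^\top I\{Y\ge q(x)\}]=\int_x^\infty\mathbf g\{y,q(y)\}\,dy$. The first coordinate says that $q$ solves (B.7), so $H=H_0$. The other coordinates say that $R\equiv0$, so $U=0$.

**Step 2: The exact error.** From now on, sample quantities are evaluated at $\beta_n$ and population quantities at $\beta$. In Steps 2 and 3 these are any two points of the ball. Define

$$D_n=u_n-u,\qquad r_n=u_n-G\circ q_n,\qquad\mathbf e_n(x)=(\mathbf g_n-\mathbf g)\{x,q_n(x)\}.$$

Let $\mathbf a_n(x)$ be the $dG$-average of $\mathbf m(x,\cdot)$ between $q(x)$ and $q_n(x)$. An average over a single point means the value there. Then $|\mathbf a_n|\le K$ and $a_n\ge c$. Since $G\circ q_n-G\circ q=D_n-r_n$,

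$$\mathbf g_n\{x,q_n(x)\}-\mathbf g\{x,q(x)\}=\mathbf e_n(x)+\mathbf a_n(x)\{D_n(x)-r_n(x)\}.\tag{B.8}$$

The first coordinate reads $D_n'=-a_nD_n-(e_n-a_nr_n)$. Therefore

$$\boxed{\,D_n(x)=(G_n-G)(0)\,e^{-\int_0^xa_n}-\int_0^xe^{-\int_y^xa_n}\,(e_n-a_nr_n)(y)\,dy.\,}\tag{B.9}$$

The remaining errors are explicit in terms of $D_n$. By (B.6), (B.8) and the mean value theorem,

$$\begin{aligned}
\Delta_n(t)&:=u\{h_n(t)\}-u\{h(t)\}=(G_n-G)(t)-D_n\{h_n(t)\},\\
\widehat H(t)-H(t)&=-\Delta_n(t)/\gamma_n(t)\qquad\text{when }h_n(t)>0,\\
R_n(t)-R(t)&=(Q_n-Q)\{ZI(Y>t)\}-\int_{h_n(t)}^\infty\{e_n^Z+a_n^Z(D_n-r_n)\}-\bar z_n(t)\Delta_n(t),\\
U_n-U&=\int_0^\tau\{\widehat S_C(R_n-R)+(\widehat S_C-S_C)R\}.
\end{aligned}\tag{B.10}$$

Here $\gamma_n(t)$ is the average of $-(u\circ\Lambda)'$ between $H(t)$ and $\widehat H(t)$. Likewise $\bar z_n(t)$ is the $du$-average of $v'/u'$ between $h(t)$ and $h_n(t)$, so $|\bar z_n|\le K$.

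**Step 3: Bounds.** Lemma B.3, the sentence after (B.6), and $|\partial_\beta\mathbf g(x,t)|\le KG(t)$ give

$$|\mathbf e_n(x)|+|r_n(x)|\le K_n\rho_n\,G\{q_n(x)\}^{1/4}.\tag{B.11}$$

We need an integrable bound for the right side. Let $z_n=\max_i\sup_\beta|Z_i^\top\beta|$, which is $O_p(\sqrt{\log n})$ because the noise is Gaussian. By (B.4), the jump of $h_n$ at $t$ is at most $e^{\kappa z_n}\{G_n(t-)-G_n(t)\}/G_n(t-)$. This fraction is $1$ at the last failure time, and at most $\log\{G_n(t-)/G_n(t)\}$ at the others. Every atom of $Q_n$ has mass at least $1/(n\tau)$. Hence

$$h_n(\tau)\le e^{\kappa z_n}[1+\log\{n\tau G_n(0)\}]\le K_nn^{1/16}.$$

Apply (B.9) and (B.11) with $\beta=\beta_n$. Since $a_n\ge c$, they give $|D_n|\le K_nn^{-1/2}$, so

$$G\{q_n(x)\}=(u+D_n-r_n)(x)\le Ke^{-cx}+K_nn^{-1/2}.$$

For $x\le h_n(\tau)$ the right side is at most $K_n(1+x)^{-8}$, and for larger $x$ the left side is zero. Thus $G\{q_n(x)\}^{1/4}\le K_n(1+x)^{-2}$, a bound that does not involve $\beta$. Inserting it in (B.11) and (B.9) gives, for all $\beta$ and $\beta_n$,

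$$|\mathbf e_n(x)|+|r_n(x)|+|D_n(x)|\le K_n\rho_n(1+x)^{-2}.\tag{B.12}$$

By (B.10), $|\Delta_n|+|R_n-R|\le K_n\rho_n$. The last integrand in (B.10) is therefore at most $K_n\rho_n(1+GS_V^{-1/2})$, and the function in parentheses is integrable. So

$$\sup_t|\Delta_n(t)|+|U_n-U|\le K_n\rho_n.\tag{B.13}$$

Recall that $u\{h(t)\}=G(t)$ and $c\le-u'/u\le K$. For $t\in\mathcal I$, the value $h(t)$ therefore stays in a compact subset of $(0,\infty)$, uniformly in $\beta$. When $\rho_n\to_p0$, (B.13) now shows that $h_n-h$ and $\widehat H-H$ are uniformly $O_p(\rho_n)$ on $\mathcal I$. This proves the first claim in (c), and taking $\beta_n=\beta$ proves (a).

**Step 4: Passage to the limit.** Let $\beta_n\to_p\beta$. By Step 3, $q_n(x)\to_pq(x)$ and $h_n(t)\to_ph(t)$. The averages $\mathbf a_n(x)$, $\gamma_n(t)$ and $\bar z_n(t)$ thus converge in probability to

$$\mathbf a(x)=\mathbf m\{x,q(x)\},\qquad\gamma(t)=\lambda\{H(t)\}\,g\{h(t),t\},\qquad\bar z(t)=(g^Z/g)\{h(t),t\}.$$

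By bounded convergence, $\int_y^xa_n\to_p\int_y^xa$.

Lemma B.3 and the continuity of $\partial_\beta\mathbf g$ in $(\beta,t)$ show that $\mathbf e_n(x)$ is linear. The statistic $r_n(x)$ lies between $(G_n-G)\{q_n(x)\}$ and $(G_n-G)\{q_n(x)-\}$. Both have the same linear expansion by Lemma B.3, so $r_n(x)$ is linear too.

Apply Lemma B.1 to (B.9), with the bound (B.12). It shows that $D_n(x_n)$ is linear whenever $x_n\to_px$, since the random endpoint is a bounded factor $I(y<x_n)$ that converges for $y\ne x$. The lines of (B.10) are then linear in turn, by the same lemma and the bounds of Step 3.

To write the summands, put $\dot{\mathbf e}_i(x)=\xi_i(f_{x,\beta,q(x)})$, $(\dot G_i,\dot G_i^Z)(t)=\xi_i(f_{0,\beta,t})$ and $\dot r_i=\dot G_i\circ q$. Then

$$\begin{aligned}
\dot D_i(x)&=\dot G_i(0)\,e^{-\int_0^xa}-\int_0^xe^{-\int_y^xa}(\dot e_i-a\dot r_i)(y)\,dy,\\
\dot H_i(t)&=[\dot D_i\{h(t)\}-\dot G_i(t)]/\gamma(t),\\
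\dot R_i(t)&=\dot G_i^Z(t)-\int_{h(t)}^\infty\{\dot e_i^Z+a^Z(\dot D_i-\dot r_i)\}+\bar z(t)\gamma(t)\dot H_i(t),\\
\Psi_i&=\int_0^\tau(S_C\dot R_i+\sigma_iR).
\end{aligned}\tag{B.14}$$

The slopes $J$ come from the same formulas, with $\xi_i(f_{x,\beta,t})$ replaced by $\partial_\beta Qf_{x,\beta,t}$ and $\sigma_i$ by $0$.

These slopes are the derivatives in $\beta$. To see this, take deterministic $\beta_n\to\beta$ with $\sqrt n|\beta_n-\beta|\to\infty$. By (a), the expansion of $U_n$ becomes $U(\beta_n)-U(\beta)=J(\beta_n-\beta)+o(|\beta_n-\beta|)$. Any sequence of points other than $\beta$ that tends to $\beta$ can be slowed to such a sequence by repeating its terms. So $J=\partial_\beta U$. The same argument applies to $H$, which proves (b).

Finally, suppose $\rho_n=O_p(n^{-1/2})$. By (B.8) and (B.12), $\sqrt nD_n$ is Lipschitz with constant $O_p(1)$. On $\mathcal I$, the functions $h_n$ and $\gamma_n$ converge uniformly in probability to the continuous positive functions $h$ and $\gamma$. Also, $\sqrt n(G_n-G)$ is asymptotically equicontinuous by Lemma B.3. The first two lines of (B.10) now give the rest of (c). ∎

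### Proof of Theorem 2.2 (1)

Proposition 2.1 applies to $Z_i=W_i(b,\zeta)$ for each of the finitely many pairs $(b,\zeta)$. By part (a) and (C10), with probability tending to one the continuous map $\beta\mapsto\beta+\mathcal A(\zeta)^{-1}U_n(\beta)$ sends a small closed ball about $\beta(\zeta)$ into itself. Brouwer's fixed point theorem then gives a zero of $U_n$.

Any zero in $\Theta$ satisfies $|U\{\widehat\beta(b,\zeta);\zeta\}|\le\sup_\Theta|U_n-U|\to_p0$. Since $U$ is continuous and has only one zero in the compact set $\Theta$, we get $\widehat\beta(b,\zeta)\to_p\beta(\zeta)$.

Next, let $\widehat\Gamma$ be the least squares fit to a vector $y'$ that tends to $y=\varphi(\mathcal Z,\Gamma)$, and write $\mathcal C(\Gamma)=\partial_\Gamma\varphi(\mathcal Z,\Gamma)$. We have $|\varphi(\mathcal Z,\widehat\Gamma)-y|\le2|y'-y|$, so $\widehat\Gamma\to\Gamma$ by (C7). The normal equations $\mathcal C(\widehat\Gamma)^\top\{y'-\varphi(\mathcal Z,\widehat\Gamma)\}=0$ and the mean value theorem give

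$$\varphi(-1,\widehat\Gamma)-\varphi(-1,\Gamma)=\{\mathcal L(\Gamma)+o(1)\}(y'-y),\qquad\mathcal L=\partial_\Gamma\varphi(-1,\cdot)\,(\mathcal C^\top\mathcal C)^{-1}\mathcal C^\top.\tag{B.15}$$

This holds uniformly for $\Gamma$ in compact sets. It also holds for $\varphi_H$, with a corresponding row vector $\mathcal L_H$. Taking $y'=\widehat\beta(\mathcal Z)$ and $\Gamma=\Gamma_0$ proves part 1.

### Proof of Theorem 2.2 (2)

By part 1 and Proposition 2.1(c), $\widehat H(t;\mathcal Z,\widehat\beta_{SIMEX})\to_pH(t;\mathcal Z,\beta_0)$ uniformly on $\mathcal I$. The limit is continuous in $t$. By (C7), $\Gamma_H(t)$ is therefore continuous, and its range over $\mathcal I$ is compact. Applying (B.15) to $\varphi_H$ proves part 2.

### Proof of Theorem 2.2 (3)

Use (6) with $\beta=\beta(\zeta)$ and $\beta_n=\widehat\beta(b,\zeta)$, and call its summands $\Psi_i(b,\zeta)$. The left side is zero and $\mathcal A(\zeta)$ is nonsingular, so $\rho_n=O_p(n^{-1/2})$. Solving for $\beta_n-\beta$, averaging over $b$ and applying (B.15) gives

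$$\sqrt n(\widehat\beta_{SIMEX}-\beta_0)=\frac1{\sqrt n}\sum_i\mathcal L(\Gamma_0)\Phi_i(\mathcal Z)+o_p(1),\qquad\Phi_i(\zeta)=\frac1B\sum_b\mathcal A(\zeta)^{-1}\Psi_i(b,\zeta).\tag{B.16}$$

The vectors $\Phi_i(\mathcal Z)$ are i.i.d., since each depends only on subject $i$ and that subject's simulated errors. The central limit theorem proves part 3, with $\mathcal C=\mathcal C(\Gamma_0)$ and

$$\mathcal Q=(\mathcal C^\top\mathcal C)^{-1}\mathcal C^\top\operatorname{cov}\{\Phi_i(\mathcal Z)\}\,\mathcal C\,(\mathcal C^\top\mathcal C)^{-1}.\tag{B.17}$$

### Proof of Theorem 2.2 (4)

Use (7) with $\beta=\beta_0$ and $\beta_n=\widehat\beta_{SIMEX}$, and call its summands $\dot H_i(t;b,\zeta)$. By (B.15) and (B.16), for each $t$,

$$\sqrt n\{\widehat H_{SIMEX}(t)-H_0(t)\}=\frac1{\sqrt n}\sum_i\mathcal H_i(t)+o_p(1),$$

where

$$\mathcal H_i(t)=\mathcal L_H\{\Gamma_H(t)\}\Big[\frac1B\sum_b\dot H_i(t;b,\mathcal Z)+\partial_\beta H(t;\mathcal Z,\beta_0)\,\mathcal L(\Gamma_0)\Phi_i(\mathcal Z)\Big].\tag{B.18}$$

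The central limit theorem gives convergence of the finite-dimensional distributions. Proposition 2.1(c), the uniformity in (B.15) and the continuity of $\mathcal L_H\{\Gamma_H(t)\}$ give asymptotic equicontinuity on $\mathcal I$. These two properties imply weak convergence in $\ell^\infty(\mathcal I)$ (van der Vaart 1998, Theorem 18.14). ∎
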